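# Which Message Structures Admit Exact Minimax Decisions Under Logarithmic Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who receives a coarse observation from an unknown mechanism can minimize worst-case logarithmic loss by solving a maximum entropy problem. For some families of possible observations, such as the edges of a tree, finitely many arithmetic operations and comparisons solve this problem for every prior. We determine all finite families with this property. There are just two obstructions, involving three and four observations respectively. If one occurs, some rational prior has an irrational solution. If neither occurs, the solution has a product form, and for rational priors it can be computed exactly in polynomial time. For the maximal cliques of a graph, we turn the criterion into a list of forbidden induced subgraphs. This also identifies the graphs for which the minimizer in Körner's graph entropy is rational for every rational distribution.

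**Keywords:** Coarse data · Minimax decision making · Maximum entropy · Rational convex programs · Graph entropy

## 1 Introduction

Suppose an outcome $X$ is drawn from a known distribution $p$ on a finite set $\mathcal X$. A decision maker has to predict it after learning only that it lies in a set $y$, the *message*. The family $\mathcal Y$ of possible messages, called the *message structure*, is known, but the mechanism that selects among them is not. A cautious decision maker therefore looks for the prediction that does best against the worst mechanism.

The Monty Hall puzzle is the case $\mathcal Y=\{\{1,2\},\{2,3\}\}$ with uniform $p$, and its answer consists of the fractions $1/3$ and $2/3$. Van Ommen, Koolen and Grünwald [16] showed that the answer can be computed exactly whenever $\mathcal Y$ is the edge set of a tree. On a path, the probabilities are slopes of a taut string, and so are ratios of sums of prior probabilities.

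Now let the show have five equally likely doors, with $\{1,2\}$, $\{2,3,4\}$ or $\{4,5\}$ staying shut. These messages still form a chain. Yet on hearing $\{1,2\}$, a contestant facing logarithmic loss should give door 2 the probability $(5-\sqrt5)/10$. No finite sequence of additions, subtractions, multiplications and divisions produces this number from the prior.

In this paper, we ask which message structures behave like trees in this respect. Call $\mathcal Y$ *rational* if every rational prior has a rational solution under logarithmic loss. We characterize the rational structures among all finite set families. A failure of rationality can always be traced to three or four messages, so that rationality can be tested in polynomial time. In every rational structure, the slopes of the taut string generalize to products of ratios.

As an illustration, take the row of $n$ doors from [16], but let any $k$ consecutive doors stay shut instead of two. We find (see Sect. 3.2) that this game is rational exactly when $k\le2$ or $n\le2k$.

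Earlier work gives sufficient conditions. The game was introduced in [15]. A formula for partition matroids, and a discussion of the difficulties with general structures, appear in [14]; graphs and matroids are treated in [13]. The underlying convex program also defines graph entropy [4], which Körner and Marton [11] determined for bipartite graphs. In economics it is an Eisenberg–Gale program, and our notion of rationality is a form of Vazirani's [18]. Such programs are known to be rational for submodular constraints [10] (see also [6]) and for two agents [2]. The possibility of irrational solutions is known as well [10]. To our knowledge, no combinatorial condition that is both necessary and sufficient has been given, even for graph entropy.

A related line of work studies the maximization of a log-likelihood on a single affine space or variety. Varchenko [17] counts the critical points in the affine case. When the maximizer is a rational function, it is a product of linear forms and their inverses [5, 9], and our product formula is of this kind. However, our feasible region is a polytope, which may have exponentially many faces. The main point of this paper is that small configurations of messages decide the question for all of them.

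Sect. 2 fixes the definitions. Sect. 3 treats structures given by the cliques of a graph, and Sect. 4 gives the general result. The proofs are collected in the appendix.

## 2 Preliminaries

A message structure is a family $\mathcal Y$ of nonempty sets with finite union $\mathcal X$. A prior $p$ is a strictly positive distribution on $\mathcal X$. For a vector $v$ and a set $S$, we write $v(S)=\sum_{x\in S}v_x$. A *coarsening mechanism* is a distribution $P$ on the pairs $(x,y)$ with $x\in y\in\mathcal Y$ whose marginal on $\mathcal X$ is $p$. Under logarithmic loss, the worst mechanisms are those that maximize

$$-\sum_{x,y}P(x,y)\log P(x\mid y).\tag{1}$$

By [15, Theorem 10], they are characterized by the *RCAR condition*: for some vector $q$ with $q(y)\le1$ for all messages, $P(x\mid y)=q_x$ whenever $x\in y$ and $P(y)>0$. In terms of $\lambda_y=P(y)$, this says that $P(x,y)=\lambda_yq_x$, where

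$$q(y)\le1,\qquad \lambda_y\ge0,\qquad \lambda_y\,(1-q(y))=0,\qquad p_x=q_x\sum_{y\ni x}\lambda_y.\tag{2}$$

These are the optimality conditions of the problem

$$\text{maximize }\sum_xp_x\log q_x\quad\text{over}\quad Q(\mathcal Y)=\{q\ge0: q(y)\le1\text{ for all }y\in\mathcal Y\}.\tag{3}$$

The unique maximizer $q$ is the *RCAR vector*, and predicting $q_x/q(y)$ on receiving $y$ is minimax optimal. Rescaling $p$ does not affect (3), so we sometimes use unnormalized priors. Messages contained in other messages do not affect it either.

We call $\mathcal Y$ *rational* if $q$ has rational entries whenever $p$ does. An *exact algorithm* for $\mathcal Y$ is one that, for every prior, finds an RCAR mechanism by finitely many operations $+,-,\times,\div$ and comparisons, starting from the entries of $p$ and rational constants. No bound on its running time is imposed.

The *trace* of $y$ on a set $U$ is $y\cap U$. The *restriction* $\mathcal Y|_U$ is the family of nonempty traces on $U$.

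**Lemma 1.** *If $\mathcal Y$ is rational, so is $\mathcal Y|_U$ for every nonempty $U\subseteq\mathcal X$.*

Table 1 lists three structures that are not rational. In it,

$$t=\frac{5-\sqrt5}{10},\qquad\alpha=\frac1{1-t},\qquad\beta=\frac1{1-2t}.$$

Each row satisfies (2), because $\alpha+\beta=1/t$ and $\beta>\alpha>0$.

**Table 1.** Three irrational structures. We abbreviate $\{2,3,4\}$ to $234$. All listed messages have $q(y)=1$.

| | Messages | Unnormalized prior | $q$ | $\lambda$ |
|---|---|---|---|---|
| I | $12,\ 234,\ 45$ | $(1,1,1,1,1)$ | $(1-t,\,t,\,1-2t,\,t,\,1-t)$ | $(\alpha,\beta,\alpha)$ |
| II | $12,\ 234,\ 14$ | $(2,1,1,1)$ | $(1-t,\,t,\,1-2t,\,t)$ | $(\alpha,\beta,\alpha)$ |
| III | $12,\ 234,\ 235,\ 345$ | $(4,2,2,1,1)$ | $(1-t,\,t,\,1-2t,\,t,\,t)$ | $(4\alpha,\,\beta-\alpha,\,\beta-\alpha,\,2\alpha)$ |

## 3 Clique Structures and the Bull

We begin with a class in which rationality can be read off from a drawing. The *clique structure* of a graph $G$ on $\mathcal X$ has the maximal cliques of $G$ as its messages. The trees of [16] are examples. Once messages contained in others are dropped, so are all families of intervals on a line, and all families that can be arranged in a junction tree.

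### 3.1 Characterization

The *bull* is a triangle with pendant vertices attached to two of its corners. It is isomorphic to its complement, and its clique structure is row I of Table 1. The *5-pan* is a cycle of length five with one pendant vertex.

**Theorem 1.** *The clique structure of a graph $G$ is rational if and only if the complement $\overline G$ has no induced bull, no induced 5-pan, and no induced odd cycle of length at least seven.*

### 3.2 Consequences

The complement of a perfect graph is perfect, and so has no induced odd cycle of length five or more [7]. Hence *the clique structure of a perfect graph is rational exactly when the graph has no induced bull*. This covers intervals and junction trees, whose graphs are chordal and therefore perfect [7]. For them, the five-door game of the introduction is the only source of irrationality.

In the game with $k$ consecutive doors out of $n$, doors $i\ne j$ are adjacent when $|i-j|<k$. If $k\le2$, there is no triangle. If $n\le2k$, there are no three pairwise nonadjacent doors. In both cases there is no bull, and the game is rational. In all other cases, doors $1,k,k+1,k+2,2k+1$ induce a bull.

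Theorem 1 also applies to Körner's entropy of a graph $\Gamma$. This is the minimum of $-\sum_xp_x\log a_x$ over the convex hull of the indicator vectors of the independent sets of $\Gamma$. By the duality in [4], the minimizer is $a_x=p_x/q_x$, where $q$ is the RCAR vector for the clique structure of $\overline\Gamma$. So *the minimizer is rational for all rational priors exactly when $\Gamma$ has no induced bull, 5-pan, or odd cycle of length at least seven*. The bipartite graphs of [11] are a special case.

## 4 Generalization to Arbitrary Message Structures

Our main result makes no assumption on $\mathcal Y$.

### 4.1 Mathematical Description of the Rational Structures

A rational structure may contain the messages of Table 1, provided that other messages prevent them from acting on their own. For example, the cliques of a complete multipartite graph can contain the pattern of row I. We therefore look at subfamilies that can be singled out by weights.

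A *face* of $\mathcal Y$ is the family of all messages that maximize $w(y)$, for some strictly positive vector $w$. An *obstruction* is a face of one of the following two kinds.

- A *crossing triple* is a face $\{y,y',y''\}$ such that $y\setminus y'$ and $y\setminus y''$ intersect and neither contains the other.
- A *tailed quadruple* is a face consisting of the four sets
$$Z\cup S_1\cup S_2,\quad Z\cup S_2\cup S_3\cup S_4,\quad Z\cup S_2\cup S_3\cup S_5,\quad Z\cup S_3\cup S_4\cup S_5,$$
where $Z,S_1,\dots,S_5$ are pairwise disjoint and only $Z$ may be empty.

**Theorem 2.** *Let $\mathcal Y$ be a message structure whose largest message has $k$ elements. The following are equivalent.*

*(a) $\mathcal Y$ is rational.*

*(b) $\mathcal Y$ has no obstruction.*

*(c) For every prior $p$ and outcome $x$, there are sets $\mathcal X\supseteq W_1\supseteq U_1\supseteq\dots\supseteq W_\ell\supseteq U_\ell\ni x$ with $\ell\le k$, and integers $m_1,\dots,m_\ell\in\{1,\dots,k\}$, such that the RCAR vector satisfies*

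$$q_x=\prod_{i=1}^{\ell}\frac{p(U_i)}{m_i\,p(W_i)}.\tag{4}$$

*(d) $\mathcal Y$ has an exact algorithm.*

On a path graph, one factor suffices in (4). There $W_1$ consists of the outcomes along a straight segment of the taut string, $U_1$ consists of those with the parity of $x$, and $m_1=1$.

Neither obstruction can be omitted. Rows I and II of Table 1 are crossing triples and have no fourth message. Row III is a tailed quadruple without a crossing triple, so every three of its messages form a rational structure.

### 4.2 Efficient Recognition and Solution

Condition (b) gives a test, and the bound on denominators in (c) allows a numerical solution to be rounded to the exact one.

**Theorem 3.** *Given the list of messages, one can decide in polynomial time whether $\mathcal Y$ is rational. If it is, an RCAR mechanism for any rational prior can be computed exactly, in time polynomial in the bit length of the input.*

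The second part uses the standard rounding method of [8]. Unlike the bounds for trees in [16], its operation count depends on the precision of the prior.

## 5 Conclusion

We determined the message structures for which the conditional entropy (1) can be maximized by finitely many arithmetic operations and comparisons. They are those without a crossing triple or a tailed quadruple, and their solutions have the form (4). For clique structures the criterion becomes a list of forbidden induced subgraphs, which for perfect graphs shrinks to the bull.

The interpretation in terms of minimax decisions is for logarithmic loss. Beyond graphs and matroids, other losses may have different worst-case mechanisms [15], and our classification does not address those.

## Appendix

We start with two general facts.

**Fact A.** *Let $Q\subseteq[0,1]^{\mathcal X}$ be compact and convex, and contain a strictly positive point. Let $r^0\ge0$ have nonempty support $U$, let $r^1>0$, and put $r^s=(1-s)r^0+sr^1$. For $0<s\le1$, let $q^s$ maximize $\sum_xr^s_x\log q_x$ over $Q$. As $s\downarrow0$, the vector $q^s|_U$ converges to the unique maximizer of $\sum_{x\in U}r_x^0\log q_x$ over the projection of $Q$ on $U$.*

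Indeed, all logarithms are nonpositive, so every strictly positive $q\in Q$ satisfies

$$(1-s)\sum_{x\in U}r^0_x\log q^s_x\ \ge\ \sum_xr^s_x\log q^s_x\ \ge\ \sum_xr^s_x\log q_x.$$

The right side tends to $\sum_{x\in U}r^0_x\log q_x$. Strictly positive points are dense in $Q$, so every limit point of $q^s|_U$ is a maximizer.

Call a function *definable* if its graph is described by a first-order formula over the reals, built from polynomial inequalities with rational coefficients.

**Fact B.** *Let $g:(0,1)\to\mathbb R$ be definable, with $g(1/N)$ rational for all large integers $N$. Then some $\rho\in\mathbb Q(s)$ satisfies $g(1/N)=\rho(1/N)$ for infinitely many integers $N>1$.*

By quantifier elimination [1, Chap. 2], the graph of the real function $N\mapsto g(1/N)$ is described by sign conditions on finitely many nonzero polynomials in $\mathbb Q[N,T]$. The graph has empty interior, so at each of its points one of their irreducible factors $f_1,\dots,f_j$ vanishes. By Hilbert's irreducibility theorem [12, Chap. 9], there are infinitely many positive integers $N$ at which each $f_i$ keeps its degree in $T$, and those of positive degree stay irreducible over $\mathbb Q$. For such $N$, if large, the rational number $g(1/N)$ is a root of an $f_i$ of degree one in $T$. Some $f_i$ occurs infinitely often, and solving it for $T$ gives $\rho$.

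*Proof (Lemma 1).* Extend a rational prior on $U$ by zeros to a vector $r^0$, and let $r^1$ be the all-ones vector. Apply Fact A to $Q(\mathcal Y)$, whose projection is $Q(\mathcal Y|_U)$. For $x\in U$, the function $s\mapsto q^s_x$ is definable by (2), and is rational at rational $s$. By Fact B, its limit at $0$ is a finite limit of an element of $\mathbb Q(s)$, and hence is rational. ∎

We will repeatedly use the following observation. If $\mathcal F$ is a face with weights $w$, and $u$ is any real vector, then the maximizers of $u(y)$ within $\mathcal F$ form a face: use the weights $w+\varepsilon u$ for small $\varepsilon>0$. In particular, for any sets $I$ and $J$, the members $y\in\mathcal F$ with $I\subseteq y\subseteq J$ form a face, if there are any.

The next proof uses Theorem 2, which is proved independently afterwards.

*Proof (Theorem 1).* The messages are the maximal independent sets of $\Gamma=\overline G$. All adjacencies in this proof refer to $\Gamma$.

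For necessity, Lemma 1 lets us assume that $\Gamma$ is itself one of the listed graphs.

- The bull gives row I of Table 1.
- For the 5-pan, take the cycle $1,\dots,5$ with vertex $0$ attached to $1$. The messages are $13,14,024,025,035$. The weights $(w_0,\dots,w_5)=(1,2,1,2,3,2)$ single out $\{024,14,035\}$, a crossing triple with $y=024$.
- For the cycle on $\mathbb Z_{2h+1}$ with $h\ge3$, unit weights give the face of all sets $I_i=\{i,i+2,\dots,i+2h-2\}$. The edge $\{i-2,i-1\}$ misses $I_i$ and meets each other $I_j$ once, so members of this face can be removed one at a time. Thus $\{I_0,I_3,I_{-3}\}$ is a face. It is crossing, because $I_0\cap I_3=\{0\}$, $I_0\cap I_{-3}=\{2h-2\}$ and $|I_0|\ge3$.

For sufficiency, suppose the structure is not rational, so that it has an obstruction. This cannot be a tailed quadruple, since then $Z\cup S_2\cup\dots\cup S_5$ would be independent and properly contain a message. So we have a crossing triple $\{y_1,y_2,y_3\}$, say with $y=y_2$.

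Write $V_I$ for the set of outcomes that lie in $y_i$ precisely for $i\in I$. Then $V_{12}$, $V_2$ and $V_{23}$ are nonempty, and adjacent outcomes have disjoint index sets.

Each symmetric difference $y_i\triangle y_j$ induces a connected graph, by the following argument of Chvátal [3]. If $K$ were one of several components, then $y_i\triangle K$ and $y_j\triangle K$ would be independent sets of total weight $w(y_i)+w(y_j)$. There would then be four independent sets of maximum weight, whereas the face has three.

Let $J$ be the connected bipartite graph induced by $y_1\triangle y_2$, with sides $V_1\cup V_{13}$ and $V_2\cup V_{23}$. No edge joins $J$ to $V_{12}$. Let $R$ be a component of the bipartite graph induced by $V_{12}\cup V_3$, chosen to meet $V_{12}$. Every vertex of $R\cap V_3$ has a neighbour in $V_{12}$.

Let $M$ be the set of vertices of $J$ with a neighbour in $R$. These neighbours lie in $V_3$, so $M\subseteq V_1\cup V_2$. The connected sets

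$$y_1\triangle y_3=V_1\cup V_{12}\cup V_3\cup V_{23},\qquad y_2\triangle y_3=V_2\cup V_{12}\cup V_3\cup V_{13}$$

properly contain $R$. It follows that $M$ meets both $V_1$ and $V_2$.

For $b,b'\in M$, let $L(b,b')$ be a shortest path in $R$ from a neighbour of $b$ to a neighbour of $b'$. Both ends lie in $V_3$, so it has an odd number of vertices.

Suppose first that $M$ contains an edge. Since $J$ is connected and $M$ misses $V_{23}$, there is a path $e,b,b'$ in $J$ with $b,b'\in M$ and $e\notin M$. The vertices $b,b'$ and the path $L(b,b')$ induce an odd cycle, on which $b$ is the only neighbour of $e$. If its length is at least five, we have a 5-pan or a long odd cycle. Otherwise $L(b,b')$ is a single vertex, and adding a neighbour of that vertex in $V_{12}$ gives a bull.

Suppose instead that $M$ is independent. Take a shortest path in $J$ from $M\cap V_1$ to $M\cap V_2$, with ends $b,b'$. It has an even number of vertices, at least four, and its interior avoids $M$. Together with $L(b,b')$, it induces an odd cycle of length at least five. If the length is exactly five, then $L(b,b')$ is a single vertex, and a neighbour of that vertex in $V_{12}$ completes a 5-pan. ∎

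Theorem 2 rests on three lemmas. The first is an exchange property.

**Lemma 2.** *Suppose $\mathcal Y$ has no crossing triple. For any members $y,y_1,y_2$ of a face $\mathcal F$, there is $z\in\mathcal F$ with*

$$y\cap(y_1\cup y_2)\ \subseteq\ z\ \subseteq\ y_1\cup y_2.$$

*Proof.* We first prove two claims about an arbitrary face.

1. If the traces on three outcomes $\{a,x,d\}$ include $\{a,x,d\}$, $\{a\}$ and $\{d\}$, then they include $\{a,d\}$.
2. Let $z$ be a member and $x\in z$. If some members avoid $x$, then one of their traces on $z$ contains all the others.

For claim 1, give $a,x,d$ the weights $1,-1,1$, and all other outcomes weight zero. If $\{a,d\}$ does not occur, the maximizers are exactly the members with one of the three listed traces. They form a face, divided into three classes by trace. Choose a vector $u$ that takes distinct values on its members. The three traces have linearly independent indicator vectors, so we can change $u_a,u_x,u_d$ to shift the values in each class by any prescribed constant. Shift them so that the three class maxima coincide. The maximizers now form a face with one member from each class. This is a crossing triple, a contradiction.

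If claim 2 fails, take distinct inclusion-maximal traces $T_1,T_2$ with $|T_1\cap T_2|$ as large as possible. Choose $a\in T_1\setminus T_2$ and $d\in T_2\setminus T_1$. Apply claim 1 to the face of members containing $T_1\cap T_2$. It gives a member that avoids $x$ and contains $(T_1\cap T_2)\cup\{a,d\}$. The trace of this member lies in a maximal trace $T_3$. Then $T_3\ne T_1$ and $|T_1\cap T_3|>|T_1\cap T_2|$, a contradiction.

Now choose $z\in\mathcal F$ containing $y\cap(y_1\cup y_2)$, with as few outcomes outside $y_1\cup y_2$ as possible. Suppose $x$ is such an outcome. Apply claim 2 to the face of members contained in $z\cup y_1\cup y_2$. It gives a member that avoids $x$ and contains both $z\cap y_1$ and $z\cap y_2$. This contradicts the choice of $z$. ∎

In the next two lemmas, $\mathcal G$ is a message structure without obstructions, and $q$ is a strictly positive vector for which all messages have the same weight $q(y)$. Thus $\mathcal G$ is a face of itself.

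The *link* of a set $B$ is $\mathcal G/B=\{y\setminus B: B\subseteq y\in\mathcal G\}$. Components and distances in a set family refer to the graph in which two sets are adjacent if they intersect. A *cluster* is the union $C$ of a component $\mathcal C$ of a link that has at least two components.

The members of $\mathcal C$ have a common positive weight, which we call the *level* of $C$. Moreover, $\mathcal C$ has no obstruction: it is obtained from the face $\{y:B\subseteq y\subseteq B\cup C\}$ by deleting the common part $B$.

**Lemma 3.** *The nonempty traces of $\mathcal G$ on a cluster $C$ are exactly the members of $\mathcal C$.*

*Proof.* Each $A\in\mathcal C$ is the trace of $A\cup B$. For the converse, let $c$ be the level, and fix a member $D$ of another component of $\mathcal G/B$.

*Step 1: each trace $y\cap C$ is a union of members of $\mathcal C$.* Let $A\in\mathcal C$ meet $y$. Lemma 2, applied to $A\cup B$, $D\cup B$ and $y$ in that order, gives a message $z$ with

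$$B\cup(A\cap y)\subseteq z\subseteq B\cup D\cup y.$$

The set $z\setminus B$ meets $A$, so it belongs to $\mathcal C$ and is disjoint from $D$. Hence $A\cap y\subseteq z\setminus B\subseteq y$, as required. This step applies to every component of the link.

*Step 2: no message contains two distinct intersecting members of $\mathcal C$.* Otherwise, choose such members $A_1,A_2$ in a message $y$, with $W=A_1\cup A_2$ as small as possible. By Lemma 2, applied to $y$, $A_1\cup B$ and $A_2\cup B$, we may assume that $y=W\cup Z$ with $Z\subseteq B$. Comparing weights gives

$$c<q(W)=c+q(B\setminus Z)<2c.\tag{5}$$

Let $A_1,\dots,A_j$ be all the members of $\mathcal C$ inside $W$. By (5), any two of them intersect. By minimality, any two therefore have union $W$. So the sets $W\setminus A_i$ are pairwise disjoint, and they are nonempty by (5).

Consider the face of all messages $z$ with $Z\subseteq z\subseteq W\cup B\cup D$. For such $z$ we have $q(z\setminus Z)=q(W)$. By (5), the set $z\setminus B$ is nonempty and has weight less than $2c$. By Step 1, it is a union of some of $D,A_1,\dots,A_j$. It cannot contain both $D$ and an $A_i$, as these are disjoint. If it is a single one of these sets, comparing weights shows that $z\supseteq B$. If it contains two of the $A_i$, then $z\supseteq W\cup Z$, and so $z=y$. The face is therefore

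$$\{D\cup B,\ A_1\cup B,\ \dots,\ A_j\cup B,\ y\}.$$

Give weight $1$ to one outcome in each $W\setminus A_i$ with $i\ge3$, weight $j-2$ to one outcome of $D$, and weight zero to the rest. The messages $A_i\cup B$ with $i\ge3$ get weight $j-3$, and the other four get $j-2$. Those four thus form a face. It is a tailed quadruple, with

$$S_1=D,\quad S_2=B\setminus Z,\quad S_3=A_1\cap A_2,\quad S_4=A_1\setminus A_2,\quad S_5=A_2\setminus A_1.$$

This is a contradiction.

*Step 3: no message contains two distinct members of $\mathcal C$.* Otherwise, choose such members $A_1,A_2$ in a message $y$, at the smallest possible distance in $\mathcal C$. They are disjoint by Step 2. Let $A$ follow $A_1$ on a shortest path to $A_2$, and pick $x\in A\cap A_1$.

Lemma 2, applied to $y$, $A\cup B$ and $A_2\cup B$, gives a message $z$ with $A_2\cup\{x\}\subseteq z\subseteq A\cup A_2\cup B$. By Step 1, some $A'\in\mathcal C$ satisfies $x\in A'\subseteq z$. It differs from $A_2$, so by Step 2 it is disjoint from $A_2$. Thus $A'\subseteq A$, and equality of weights gives $A'=A$. Now $z$ contains $A$ and $A_2$, which are closer than $A_1$ and $A_2$, a contradiction.

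Steps 1 and 3 prove the lemma. ∎

**Lemma 4.** *Suppose in addition that $\mathcal G$ is connected, has union $W$, and that its messages have weight $c$ and at most $k$ elements. Suppose $p_x=q_x\sum_{y\ni x}\lambda_y>0$ for all $x\in W$, where $\lambda\ge0$. Then each $q_x/c$ is a product as in (4), with $W_1=W$.*

*Proof.* We first show that intersecting clusters are nested. Let $C,C'$ intersect, and come from components $\mathcal C,\mathcal C'$ of the links of $B,B'$.

Suppose $B\cap C'=\emptyset$. Let $A'=y\cap C'$ be a member of $\mathcal C'$ that meets $C$. By Lemma 3, $A=y\cap C$ belongs to $\mathcal C$. The message $A\cup B$ has the nonempty trace $A\cap A'$ on $C'$, and by Lemma 3 this trace has the same weight as $A'$. Hence $A'\subseteq C$. Since $\mathcal C'$ is connected, it follows that $C'\subseteq C$. Symmetrically, $B'\cap C=\emptyset$ implies $C\subseteq C'$.

It remains to exclude that $B\cap C'$ and $B'\cap C$ are both nonempty. In that case, every message containing $B'$ meets $C$. By Lemma 3, $q(A'\cap C)$ is then the same for all $A'\in\mathcal C'$. It is positive for some of them, so all members of $\mathcal C'$ meet $C$. But for $D\in(\mathcal G/B)\setminus\mathcal C$, the trace $(D\cup B)\cap C'$ is a member of $\mathcal C'$ that misses $C$. This is a contradiction.

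Consequently, $W$ is partitioned into *blocks*: the maximal clusters, and the singletons $\{x\}$ that lie in no cluster. Give such a singleton the level $q_x$. Every message then meets each block in a set whose weight is either zero or the level of the block.

Fix a level $\tau$ of some block, and let $U$ be the union of all blocks of that level. We claim that $q(y\cap U)$ does not depend on $y$. If it does, choose $y_1,y_2$ with different values and with $B=y_1\cap y_2$ as large as possible. Put $A_i=y_i\setminus B$. Messages corresponding to adjacent members of $\mathcal G/B$ have an intersection larger than $B$, and so have equal values. Thus $A_1$ and $A_2$ lie in different components of this link. Each $A_i$ is therefore contained in a cluster, and hence in a block $K_i$.

If $K_1\ne K_2$, then

$$q(y_1\cap K_1)-q(y_2\cap K_1)=q(A_1)>0,$$

so $K_1$ has level $q(A_1)$. Likewise $K_2$ has level $q(A_2)=q(A_1)$. Whether or not the two blocks coincide, they thus have the same level. So $A_1$ and $A_2$ are both inside $U$ or both disjoint from it. This gives $q(y_1\cap U)=q(y_2\cap U)$, a contradiction that proves the claim.

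Every message therefore meets the same number $m\in\{1,\dots,k\}$ of blocks of level $\tau$. With $\Lambda=\sum_y\lambda_y$, we have $p(U)=\sum_y\lambda_y\,q(y\cap U)=m\tau\Lambda$ and $p(W)=c\Lambda$. Hence

$$\frac{\tau}{c}=\frac{p(U)}{m\,p(W)}.\tag{6}$$

We finish by induction on $k$. Let $x$ lie in a block of level $\tau$. If the block is a singleton, which is always so when $k=1$, then $q_x=\tau$ and (6) is the required formula. Otherwise the block is a cluster $C$. It comes from the link of a nonempty set, because $\mathcal G$ is connected, so the members of $\mathcal C$ have at most $k-1$ elements. By Lemma 3, the induction hypothesis applies to $\mathcal C$, with weight $\tau$ and multipliers $\lambda'_A=\sum_{y:\,y\cap C=A}\lambda_y$. Multiplying the resulting formula for $q_x/\tau$ by (6) completes the proof. ∎

*Proof (Theorem 2).* (b) ⇒ (c). Let $(q,\lambda)$ satisfy (2). The messages with $q(y)=1$ form a face that covers $\mathcal X$ and contains the support of $\lambda$. Each component of this face is again a face, and so has no obstruction. Apply Lemma 4 to each component, with $c=1$.

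(c) ⇒ (d). Formula (4) leaves finitely many candidates for $q$. For each candidate, (2) is a system of linear equations and inequalities in $\lambda$, which Fourier–Motzkin elimination solves or refutes. At least one of these systems is feasible, and any solution gives an RCAR mechanism.

(d) ⇒ (a). On a rational prior the algorithm returns a rational mechanism. Each $q_x$ is one of its conditional probabilities.

(a) ⇒ (b). Suppose $\mathcal Y$ is rational and has an obstruction $\mathcal F$. Choose $w>0$ with $w(y)=1$ on $\mathcal F$ and $w(y)<1$ on all other messages. These conditions are linear with rational coefficients, so $w$ can be taken rational. They continue to hold in the restriction to $\bigcup\mathcal F$. By Lemma 1, we may therefore assume that $\mathcal F$ covers $\mathcal X$.

We first find a set $U$ on which the members of $\mathcal F$ have the traces listed in a row of Table 1. For a tailed quadruple, one outcome from each $S_i$ gives row III. For a crossing triple, choose outcomes

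$$2\in(y\cap y')\setminus y'',\qquad 3\in y\setminus(y'\cup y''),\qquad 4\in(y\cap y'')\setminus y'.$$

The sets $y'\setminus y$ and $y''\setminus y$ are nonempty, since the three messages have equal weight. If these sets intersect, a common outcome $1$ gives row II. Otherwise, outcomes $1\in y'\setminus y$ and $5\in y''\setminus y$ give row I. In each row the messages have linearly independent indicator vectors, so the same is true of $\mathcal F$.

Apply Fact A to

$$Q=\{q\ge0:q(y)=1\text{ for all }y\in\mathcal F\},$$

which contains $w$. Take for $r^0$ the tabulated prior, extended by zeros, and put $r^1_x=w_x\,|\{y\in\mathcal F:x\in y\}|$. The projection of $Q$ lies in $Q(\mathcal F|_U)$. It contains the tabulated RCAR vector, since the extension of that vector by zeros lies in $Q$. Therefore $q^s_2\to t$ as $s\downarrow0$.

Whenever $r^s>0$, the maximizer $q^s$ and its multipliers $\lambda^s$ are the unique solution with $q>0$ of

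$$\frac{r^s_x}{q_x}=\sum_{y\in\mathcal F:\,x\in y}\lambda_y\quad(x\in\mathcal X),\qquad q(y)=1\quad(y\in\mathcal F).$$

In particular, they are definable. The Jacobian of this system is nonsingular, because the objective has a negative definite Hessian and the constraints are linearly independent. By the implicit function theorem, $q^s$ and $\lambda^s$ are real analytic on an open interval containing $(0,1]$.

At $s=1$ the solution is $q=w$, with all multipliers equal to $1$. For $s$ near $1$, we thus have $\lambda^s>0$, and $q^s(y)<1$ for all $y\notin\mathcal F$. By (2), $q^s$ is then the RCAR vector of the whole structure $\mathcal Y$ for the unnormalized prior $r^s$. So it is rational at all rational $s$ near $1$.

Fact B, applied to $\sigma\mapsto q_2^{1-\sigma}$, gives coprime polynomials $\varphi,\psi\in\mathbb Q[s]$ with $\psi(s)\,q^s_2=\varphi(s)$ along a sequence $s\uparrow1$. By analyticity, this identity holds throughout $(0,1]$. Letting $s\downarrow0$ gives $\psi(0)\,t=\varphi(0)$. As $t$ is irrational, both polynomials vanish at $0$, contradicting their coprimality. ∎

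*Proof (Theorem 3).* There are $O(|\mathcal Y|^4)$ subfamilies of three or four messages, and their intersection patterns can be inspected directly. A subfamily $\mathcal F$ is a face exactly when the linear system

$$w_x\ge1\ \ (x\in\mathcal X),\qquad w(y)=c\ \ (y\in\mathcal F),\qquad w(y)\le c-1\ \ (y\notin\mathcal F)$$

is feasible in $(w,c)$. So condition (b) can be tested in polynomial time.

Now let $\mathcal Y$ be rational, and let $N$ be the least common denominator of the normalized prior. By (4), each $q_x$ has denominator at most $M=(kN)^k$. Also $q_x\ge p_x\ge1/N$, so we may add the constraints $q_x\ge1/(2N)$ to (3).

The resulting polytope lies in the unit cube and contains $[1/(2N),1/N]^{\mathcal X}$, because $N\ge|\mathcal X|$. On it, the objective has partial derivatives at most $2N$ and is $(1/N)$-strongly concave. The ellipsoid method [8] finds a feasible point with value within $\varepsilon$ of the optimum, in time polynomial in the input length and $\log(1/\varepsilon)$. By strong concavity, this point is within distance $\sqrt{2N\varepsilon}$ of $q$.

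For $\varepsilon=1/(16NM^4)$, the distance is less than $1/(2M^2)$. Continued fractions then recover each $q_x$ exactly [8]. Finally, linear programming gives a vector $\lambda$ satisfying (2). ∎
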